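# Weighted covariance matrix estimation at the oracle risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies weighted combinations of thresholding and linear shrinkage estimators of a large correlation matrix. One convex program selects all weights and thresholds. With probability tending to one, the squared Frobenius loss of the resulting estimator is at most $1+\varepsilon$ times the risk of the best combination, with no additive remainder. We assume only marginal moments of some order above four, a mild bound on $\log p$, and a largest eigenvalue of order $o(p)$. The moment and eigenvalue conditions cannot be relaxed to their boundary cases by any estimator. Convergence rates for the estimated weight are also obtained.

*Keywords:* Thresholding, Shrinkage, Weighted estimator, Oracle inequality, Stein's unbiased risk estimate.

*2020 MSC:* 62H12, 62C25, 62J07

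## 1. Introduction

When the dimension $p$ is comparable to or larger than the sample size $n$, the sample covariance matrix needs regularization. Two common ways to provide it suit different populations.

The first is linear shrinkage (Ledoit and Wolf [12]), which works well when the correlations are numerous and weak. The second is thresholding (Bickel and Levina [1], Rothman et al. [15]), which works well when they are few and strong. Huang and Fryzlewicz [9] averaged the sample correlation matrix with its thresholded version and obtained operator norm rates. Yang, Liu and Pan [17] averaged a thresholding estimator with a shrinkage estimator. Their Theorem 2 states that a cross-validated weight, and hence the weighted estimator, approaches its oracle counterpart. That oracle optimizes one weight at a given threshold and shrinkage intensity. The theorem assumes polynomial dimension, bounded eigenvalues, and nonzero correlations much larger than $n^{-1/4}$. It therefore excludes correlations at the noise level $n^{-1/2}$, where shrinkage is most useful.

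Other guarantees for data-driven tuning have different limits. Bickel and Levina [1] justify cross validation for an estimator computed from part of the sample. Qiu and Liyanage [14] study the choice of a single threshold. Boileau et al. [3] give an oracle inequality for a finite library and bounded data, but its remainder is of order at least $p^2/n$, which already bounds the risk of the sample covariance matrix. The closest result in form is that of Jiang and Zhang [10] for $N$ independent normal means with known variance. They attain the risk of the best soft threshold up to a factor $1+o(1)$, provided that this risk lies between $N^{-o(1)}$ and $o(N)$. For correlated Gaussian observations, Han and Zhang [8] obtain additive empirical Bayes regret bounds. Sample correlations, however, are dependent and non-Gaussian, their variances are unknown, and the oracle risk can have any size. Can one estimator match the oracle in all these situations?

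Our main contribution is an affirmative answer (Theorem 1). The oracle may choose the weight, the shrinkage intensity and the threshold jointly, and may mix any number of thresholds. We assume no sparsity, minimum signal strength or independent component model, and no lower or upper bound on the oracle risk. Theorem 2 gives rates for a single weight, as in [17]. Theorem 3 shows that our moment and eigenvalue conditions are sharp.

Section 2 describes the method and Section 3 states its properties. The proofs are in the Appendix.

## 2. Methodology

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with mean zero and covariance matrix $\Sigma=(\sigma_{ij})$, where $\sigma_{jj}>0$. Put $S_n=(s_{ij})=n^{-1}\sum_kX_kX_k^\top$ and $D_n=\operatorname{diag}(S_n)$. The population correlation matrix is $R=(r_{ij})$, and $R_n=(r_{n,ij})=D_n^{-1/2}S_nD_n^{-1/2}$. We set $0/0=0$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$.

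Write $s_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$, with $s_\infty=0$. The matrix $f(R_n)$ has off-diagonal entries $f(r_{n,ij})$ and unit diagonal.

### 2.1. Weighted method

For a probability measure $\mu$ on $[0,\infty]$, let
$$f_\mu(x)=\int s_\lambda(x)\,\mu(d\lambda).$$
Masses $(1-\rho)\tau$, $\rho$ and $(1-\rho)(1-\tau)$ at $0$, $\lambda$ and $\infty$ give the combination considered in [17], with its diagonal kept at one:
$$\widehat R(\rho,\tau,\lambda)=\rho\widehat R_1+(1-\rho)\widehat R_2,\qquad \widehat R_1=s_\lambda(R_n),\quad \widehat R_2=\tau R_n+(1-\tau)I. \tag{1}$$
Our benchmark is the best risk over all mixtures,
$$\mathcal R^o=\min_\mu E\|f_\mu(R_n)-R\|_F^2 .$$
A minimizer $\mu^o$ exists by weak compactness. The oracle estimator is $\widehat R^o=f_{\mu^o}(R_n)$.

### 2.2. Implementable algorithm

We minimize Stein's risk estimate [16] plus a penalty on small thresholds. The penalty is large enough to absorb the error of the risk estimate, yet becomes negligible after a slight increase of the oracle thresholds.

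**Algorithm**

1. Split the sample into $\lceil\log p\rceil$ blocks of equal size, ignoring any remainder in this step. Let $v_j$ be a median of the block means of $X_{kj}^2$. Put $M=(n/\log p)^{1/2}/\log n$. Let $w_j$ be the smallest integer power of 2 that is at least $(Mv_j)^{1/2}$, with $w_j=1$ if $v_j=0$.

2. Clip $X_{kj}$ to $[-w_j,w_j]$, obtaining $\widetilde X_{kj}$. Let $(\tilde s_{ij})$ and $\widetilde R=(\tilde r_{ij})$ be the analogues of $S_n$ and $R_n$ for the clipped data. Put
$$\hat m_{ij}=\frac{\sum_k\widetilde X_{ki}^2\widetilde X_{kj}^2}{n\tilde s_{ii}\tilde s_{jj}},\qquad \hat\delta=\max\Big\{\frac1n,\frac{\|\widetilde R\|_F^2}{p^2}\Big\},\qquad \hat\eta=\{\log(e/\hat\delta)\}^{-1/8}.$$

3. Among probability measures on the grid $\{0,1/n,2/n,\dots,1,\infty\}$, let $\hat\mu$ minimize
$$\widehat C(\mu)=\sum_{i<j}\Big[n\{f_\mu(\tilde r_{ij})-\tilde r_{ij}\}^2+\int\Big\{2\hat m_{ij}I(|\tilde r_{ij}|>\lambda)+\hat\eta\exp\Big(-\frac{n\lambda^2}{2(\hat m_{ij}+\hat\eta)}\Big)\Big\}\mu(d\lambda)\Big]. \tag{2}$$

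4. Return $\widehat R=f_{\hat\mu}(\widetilde R)$ and $\widehat\Sigma=D_n^{1/2}\widehat RD_n^{1/2}$.

Step 3 is a convex quadratic program in $n+2$ variables. If $\tau$ and $\lambda$ are given and only $\rho$ is wanted, the unpenalized risk estimate leads to
$$1-\hat\rho=\left[\frac{\sum_{i<j}\big[n\{s_\lambda(\tilde r_{ij})-\tilde r_{ij}\}d_{ij}+\hat m_{ij}\{I(|\tilde r_{ij}|>\lambda)-\tau\}\big]}{n\sum_{i<j}d_{ij}^2}\right]_{[0,1]}, \tag{3}$$
where $d_{ij}=s_\lambda(\tilde r_{ij})-\tau\tilde r_{ij}$ and $[\cdot]_{[0,1]}$ is projection onto $[0,1]$.

**Remark 1.** Several ingredients are known. Donoho and Johnstone [7] chose thresholds by Stein's estimate and noted its weakness for sparse signals. Blu and Luisier [2] used it for linear combinations of thresholding rules. Adding a penalty that dominates the error of a risk estimate is the idea of the risk hull method [5]. For truncation and medians of means, see [11, 13]. What is new here is criterion (2) and its guarantee.

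## 3. Theoretical properties

The dimension and the law of $X_1$ may change arbitrarily with $n$. Put $Y_{kj}=X_{kj}/\sqrt{\sigma_{jj}}$, and let $Y=(Y_1,\dots,Y_p)^\top$ denote a generic standardized observation.

**Conditions**

(A1) $\max_jE|Y_j|^{2q}\le K$ for constants $q>2$ and $K<\infty$.

(A2) $\log p\le n^\beta$ for a constant $0<\beta<(q-2)/(q-1)$.

(A3) $\|R\|_2=o(p)$.

**Remark 2.** Each of the two tail assumptions in Theorem 2 of [17] implies (A1). Conditions (C3) and (C5) there imply (A2) and (A3) for large $n$. We need nothing like their Condition (C6). As printed, (C6) requires the numbers of zero and of nonzero off-diagonal entries both to be $o(p^2)$, so it cannot be met.

**Theorem 1.** *Under Conditions (A1)–(A3), for every $\varepsilon>0$,*
$$P\Big(\|\widehat R-R\|_F^2\le(1+\varepsilon)\,\mathcal R^o\Big)\to1 .$$

Since the sequence of laws is arbitrary, the convergence is uniform over any class defined by (A1), (A2) and $\|R\|_2\le c_np$ with $c_n\to0$. The algorithm uses none of $q,K,\beta,c_n$. Because the family (1) is contained in the oracle class, we obtain the following.

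**Corollary 1.** *Under (A1)–(A3), for every $\varepsilon>0$, with probability tending to one,*
$$\|\widehat R-R\|_F^2\le(1+\varepsilon)\inf_{\rho,\tau\in[0,1],\ \lambda\ge0}E\|\widehat R(\rho,\tau,\lambda)-R\|_F^2 .$$

Both statements remain true after projecting $\widehat R$ onto the convex set of correlation matrices, since projection cannot increase the loss.

We next consider a single weight. Let $\tau$ and $\lambda$ be nonrandom, possibly depending on $n$, and let $\rho^o$ minimize the risk of (1) over $[0,1]$. Put
$$\delta=\max\{1/n,\ \|R\|_F^2/p^2\}\le\max\{1/n,\ \|R\|_2/p\}.$$
Let $\mathcal T=\{(i,j):i\ne j,\ r_{ij}\ne0\}$, and let $\bar r$ be the root mean square of $r_{ij}$ over $\mathcal T$.

**Theorem 2.** *Assume (A1)–(A3) and $0<\tau\le1-\varepsilon'$ for a constant $\varepsilon'>0$. There are constants $c,C_1>0$, depending only on $q,K,\beta$, such that the following hold.*

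1. *For any finite $\lambda\ge0$, $|\hat\rho-\rho^o|=O_P\{\delta^c(1+\sqrt n\lambda)/\tau^2\}$.*
2. *Suppose that $\mathcal T\neq\emptyset$, $\lambda\ge C_1\sqrt{(\log p)/n}$, $E\|\widehat R_1-R\|_F^2=O(|\mathcal T|\lambda^2)$ and $\tau=O(n\|R-I\|_F^2/p^2)$. Then $|\hat\rho-\rho^o|=O_P(\delta^c+\lambda/\bar r)$.*

Part 1 requires no signal strength condition. Part 2 treats sparse strong signals, for which the appropriate $\tau$ may be very small. If $p^\alpha\asymp n$ and $\|R\|_2\le p^{1-a}$ for some $a>0$, then $\delta^c$ is polynomially small in $p$. As in [17], these rates pass to the covariance estimators $\widehat\Sigma(\rho)=D_n^{1/2}\widehat R(\rho,\tau,\lambda)D_n^{1/2}$, because
$$\|\widehat\Sigma(\hat\rho)-\widehat\Sigma(\rho^o)\|_2=|\hat\rho-\rho^o|\,\|D_n^{1/2}(\widehat R_1-\widehat R_2)D_n^{1/2}\|_2 .$$

The last theorem shows that $o(p)$ cannot be replaced by a small multiple of $p$ in (A3), and that $q>2$ cannot be replaced by $q=2$ in (A1).

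**Theorem 3.** *Let $p\to\infty$, and let $\check R$ be any estimator.*

1. *For all $a>0$ and $\kappa\ge1$ there is $\pi_0>0$ such that, for large $n$, some Gaussian law with $\|R\|_2\le ap$ satisfies*
$$P\Big(\|\check R-R\|_F^2>\kappa\max\{\mathcal R^o,\|\widehat R^o-R\|_F^2\}\Big)\ge\pi_0 .$$
2. *For large $n$, some law with $\max_jEY_j^4\le2$ and $\|R\|_2\le1+p/\sqrt n$ satisfies $P(\|\check R-R\|_F^2>\frac43\mathcal R^o)\ge\frac14$.*

**Remark 3.** Theorem 1 has no remainder-free version in expectation. Indeed, $\mathcal R^o=0$ under $N(0,I)$, so such a version would force the estimator to equal $I$ almost surely under every nonsingular Gaussian law. The loss is measured on the correlation scale, as is the oracle weight in [17]. We claim no rate for the convergence in Theorem 1, and we do not study numerical performance.

## Appendix

The positive constants $c,C$ depend only on $q,K,\beta$ and may vary between occurrences. All statements are for large $n$.

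Index the $N=p(p-1)/2$ pairs $i<j$ by $e=1,\dots,N$, in decreasing order of $|r_e|$. Define vectors in $\mathbb R^N$ by
$$\theta_e=\sqrt n\,r_e,\quad y_e=\sqrt n\,\tilde r_e,\quad y_e^o=\sqrt n\,r_{n,e},\qquad Z=y-\theta,\quad Z^o=y^o-\theta .$$
For $i\le j$, put $\xi_{ij}=n^{-1/2}\sum_k(Y_{ki}Y_{kj}-r_{ij})$ and $m_{ij}=EY_i^2Y_j^2\le K$. Let $G_e\sim N(0,m_e)$.

Thresholds are now measured on the scale $t=\sqrt n\lambda$, so the grid is $\{0,n^{-1/2},\dots,\sqrt n,\infty\}$. Functions act on vectors coordinatewise. Write
$$L(\mu)=\|f_\mu(y)-\theta\|^2,\qquad V=E\|f_{\mu^o}(y^o)-\theta\|^2=n\mathcal R^o/2,$$
$$b_\mu(x)=x-f_\mu(x)=\operatorname{sign}(x)\int\min(|x|,t)\,\mu(dt).$$
Both $f_\mu$ and $b_\mu$ are odd, nondecreasing and 1-Lipschitz. Further, put
$$\eta=\{\log(e/\delta)\}^{-1/8},\qquad t_0=\{\log(e/\delta)\}^{1/3},\qquad x_n=(\log p\,\log n)^{1/2},$$
$$H_\gamma(t)=\sum_e\exp\Big(-\frac{t^2}{2(m_e+\gamma)}\Big),\qquad \Pi(t)=\hat\eta\sum_e\exp\Big(-\frac{t^2}{2(\hat m_e+\hat\eta)}\Big),\qquad\Pi(\mu)=\int\Pi\,d\mu .$$

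By (A3), $p\to\infty$ and $\delta\to0$. Also $\delta\ge1/p$ and $\sum_er_e^2\le2\delta N$. Since $\sum_{i,j}m_{ij}=E\|Y\|^4\ge p^2$ and $m_{ij}\le K$, the set
$$\mathcal G=\{e:\ m_e\ge1/2,\ |r_e|\le\delta^{1/4}\}$$
has at least $cN$ elements. Hence $H_{\eta/2}(t_0)\ge cN\exp(-t_0^2)$, and
$$t_0\,\delta^{c'}N=o\{\eta H_{\eta/2}(t_0)\}\quad\text{for every fixed }c'>0. \tag{4}$$

We first establish six lemmas. Lemmas 4 and 6 together give Theorem 1.

**Lemma 1.** *There are events $\mathcal E$ with $P(\mathcal E)\to1$ and a constant $C_0$ such that:*

(a) *$E(Z_e^o-\xi_e)^2+E[(Z_e-\xi_e)^2;\mathcal E]\le C(r_e^2+n^{-c})$ and $E[|\hat m_e-m_e|;\mathcal E]\le Cn^{-c}$. In particular, $E(Z_e^o)^2+E[Z_e^2;\mathcal E]\le C$.*

(b) *On $\mathcal E$, $\max_e\hat m_e\le C$ and $\frac\eta2H_{\eta/2}(t)\le\Pi(t)\le2\eta H_{2\eta}(t)$ for all $t$.*

(c) *If $|\theta_e|\le\sqrt{t_0}$, $\eta/2\le\gamma\le1$ and $\gamma\sqrt t\ge C_0$, then*
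$$E\big[(1+Z_e^2)I(|Z_e|>t-2\sqrt t);\mathcal E\big]\le \exp\Big(-t-\frac{t^2}{2(m_e+\gamma)}\Big).$$

*Proof.* Let $J=\lceil\log p\rceil$ and $b=\lfloor n/J\rfloor\to\infty$. By Chebyshev's inequality, a block mean lies outside $[\sigma_{jj}/2,2\sigma_{jj}]$ with probability at most $4K/b$. So the event $\mathcal E_0$ that every $v_j$ lies in its interval has probability at least $1-p\,2^J(4K/b)^{J/2}\to1$.

On $\mathcal E_0$, each $w_j$ takes one of two nonrandom values, both with $M/2\le w_j^2/\sigma_{jj}\le8M$. For each pair $i\le j$ it therefore suffices to bound probabilities and nonnegative expectations for nonrandom clipping levels and to add at most four such bounds. We may also standardize the columns, together with their clipping levels.

Let $W=Y_iY_j$, let $\widetilde W$ be the product of the clipped variables, and put $U=\max(Y_i^2,Y_j^2)$. Then $|\widetilde W|\le\min(|W|,8M)$, and $\widetilde W=W$ when $U\le M/2$. Since $EU^q\le2K$, (A2) gives
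$$E|W-\widetilde W|\le CM^{1-q}\le Cn^{-1/2-c},\qquad E(W-\widetilde W)^2+E|W^2-\widetilde W^2|\le CM^{2-q}\le Cn^{-c}.$$
Thus $\tilde\xi_{ij}=\sqrt n(\tilde s_{ij}-r_{ij})$ satisfies $|E\tilde\xi_{ij}|+E(\tilde\xi_{ij}-\xi_{ij})^2\le Cn^{-c}$. For $\tilde m_{ij}=n^{-1}\sum_k\widetilde W_k^2$, the von Bahr–Esseen inequality with exponent $\min(q/2,2)$ gives $E|\tilde m_{ij}-m_{ij}|\le Cn^{-c}$. For $0\le x\le2x_n$, Bernstein's inequality gives
$$P(|\tilde\xi_{ij}-E\tilde\xi_{ij}|>x)\le2\exp\Big(-\frac{x^2}{2(m_{ij}+C/\sqrt{\log n})}\Big), \tag{5}$$
and it also gives $P(|\tilde m_{ij}-m_{ij}|>1/\sqrt{\log n})\le2\exp(-cx_n^2)$. By a union bound, the event
$$\mathcal E_1=\mathcal E_0\cap\Big\{\max_{i\le j}|\tilde\xi_{ij}|\le x_n,\ \max_{i\le j}|\tilde m_{ij}-m_{ij}|\le1/\sqrt{\log n}\Big\}$$
has probability tending to one.

(a) With $\tilde\nu_e=(\tilde s_{ii}\tilde s_{jj})^{-1/2}$ we have
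$$Z_e=\tilde\nu_e\tilde\xi_e+\theta_e(\tilde\nu_e-1),\qquad\hat m_e=\tilde\nu_e^2\tilde m_e. \tag{6}$$
On $\mathcal E_1$, $|\tilde\nu_e-1|\le C(|\tilde\xi_{ii}|+|\tilde\xi_{jj}|)/\sqrt n\le Cn^{-c}$. This proves the claims for $Z_e$ and $\hat m_e$ on $\mathcal E_1$.

The first identity in (6) also holds for $Z_e^o$, with $\xi_e$ and $\nu_e=(s_{ii}s_{jj})^{-1/2}$. If $s_{ii},s_{jj}\ge1/2$, then $|\nu_e-1|\le\min\{1,C(|\xi_{ii}|+|\xi_{jj}|)/\sqrt n\}$. Rosenthal's inequality gives $E|\xi_e|^q\le C$. By Hölder's inequality, this event contributes at most $C(r_e^2+n^{-(q-2)/q})$ to $E(Z^o_e-\xi_e)^2$. Its complement has probability at most $2\exp(-cn)$, by the lower tail bound for sums of nonnegative variables. The complement contributes a negligible amount, because $|Z_e^o|\le2\sqrt n$. This argument for $Z^o$ uses only (A1).

(b) By (a), $|\hat\delta^{1/2}-\delta^{1/2}|\le\|\widetilde R-R\|_F/p=O_P(n^{-1/2})$. Since $\delta,\hat\delta\ge1/n$, we get $\log(\hat\delta/\delta)=O_P(1)$, and so $\hat\eta/\eta\to1$ in probability. Take $\mathcal E=\mathcal E_1\cap\{|\hat\eta-\eta|\le\eta/4\}$. On this event $\max_e|\hat m_e-m_e|\le C/\sqrt{\log n}\le\eta/4$, which proves (b).

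(c) If $|\theta_e|\le\sqrt{t_0}$, then on $\mathcal E$ we have $|Z_e|\le(1+Cn^{-c})|\tilde\xi_e|+o(1)\le2x_n$. So (5) implies
$$P(|Z_e|>x+1,\ \mathcal E)\le8\exp\Big(-\frac{x^2}{2(m_e+\eta/4)}\Big)\quad\text{for all }x\ge0. \tag{7}$$
Integration bounds the expectation in (c) by $Ct^2\exp\{-(t-3\sqrt t)^2/(2m_e+\gamma)\}$. Now $(t-3\sqrt t)^2\ge(1-6/\sqrt t)t^2$ and $2(m_e+\gamma)/(2m_e+\gamma)\ge1+c\gamma$. For large $C_0$ the exponent is therefore at most $-t^2/\{2(m_e+\gamma)\}-c\gamma t^2$. Finally, $c\gamma t^2\ge cC_0t^{3/2}\ge t+\log(Ct^2)$. ∎

**Lemma 2.** *Let $g_e$ be nonrandom functions with $|g_e(z)-g_e(z')|\le\alpha_e(1+|z|+|z'|)|z-z'|$. Then*
$$E\Big|\sum_e\{g_e(Z_e^o)-Eg_e(G_e)\}\Big|+E\Big[\Big|\sum_e\{g_e(Z_e)-Eg_e(G_e)\}\Big|;\mathcal E\Big]\le C\delta^c\sqrt N\|\alpha\| .$$
*Moreover, for every 1-Lipschitz function $g$,*
$$|Eg(Z_e^o)-Eg(G_e)|\le C(|r_e|+n^{-c}). \tag{8}$$

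*Proof.* Let $\Gamma$ be the covariance matrix of $(\xi_e)$, and let $Y'$ be an independent copy of $Y$. The matrix $\Gamma$ is dominated in the positive semidefinite order by the second moment matrix of $(Y_iY_j)_{i<j}$. Hence
$$\|\Gamma\|_F^2\le\sum_{i,j,k,l}(EY_iY_jY_kY_l)^2=E(Y^\top Y')^4 .$$
We have $E(Y^\top Y'/p)^2\le\delta$ and, by Jensen's inequality, $E|Y^\top Y'/p|^{2q}\le K^2$. Hölder's inequality gives $E(Y^\top Y'/p)^4\le C\delta^{(q-2)/(q-1)}$. Thus $\|\Gamma\|_F\le C\delta^cN$.

Let $\zeta\sim N(0,\Gamma)$ and let $g:\mathbb R^2\to\mathbb R$ be 1-Lipschitz. Smooth $g$ by a Gaussian kernel of width $h\le1$, and replace the $n$ summands by Gaussian ones, one at a time (Lindeberg's method). Taylor's formula gives
$$|Eg(\xi_e,\xi_{e'})-Eg(\zeta_e,\zeta_{e'})|\le Ch+Ch^{-2}n^{1-\min(q,3)/2}\le Cn^{-c} \tag{9}$$
for a suitable $h$. No nondegeneracy of $\Gamma$ is needed. Since $\Gamma_{ee}=m_e-r_e^2$, (8) follows from (9) and Lemma 1(a).

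For the first claim, assume without loss that $g_e(0)=0$. By Lemma 1(a) and the Cauchy–Schwarz inequality, replacing $Z^o$ or $Z$ by $\xi$ costs at most $C\delta^c\sqrt N\|\alpha\|$. Let $g_e^u$ be $g_e$ with its argument clipped to $[-u,u]$, where $u\ge1$. Replacing $g_e$ by $g_e^u$ costs at most $C\alpha_eu^{2-q}$ in $L^1$, both at $\xi_e$ and at $G_e$.

The function $g^u_e$ is $3u\alpha_e$-Lipschitz and bounded by $2u^2\alpha_e$. Gaussian interpolation gives $|\operatorname{Cov}(g(\zeta_e),\tilde g(\zeta_{e'}))|\le|\Gamma_{ee'}|$ for 1-Lipschitz $g,\tilde g$. Together with (9), this yields
$$|Eg_e^u(\xi_e)-Eg_e^u(G_e)|\le Cu\alpha_e(|r_e|+n^{-c}),$$
$$|\operatorname{Cov}(g_e^u(\xi_e),g_{e'}^u(\xi_{e'}))|\le Cu^3\alpha_e\alpha_{e'}(|\Gamma_{ee'}|+n^{-c}).$$
The variance of $\sum_eg_e^u(\xi_e)$ is therefore at most $Cu^3\delta^cN\|\alpha\|^2$. Taking $u$ to be a sufficiently small power of $1/\delta$ completes the proof. ∎

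Let $\varsigma_e\in\{-1,1\}$ satisfy $\varsigma_e\theta_e=|\theta_e|$, and put $Z^*=\max_k|\sum_{e\le k}\varsigma_eZ_e|$. Define
$$\Phi_1(t)=\sum_e\hat m_eI(|y_e|>t),\qquad\Phi_2(t)=\sum_eZ_e\{s_t(y_e)-s_t(\theta_e)\},\qquad\phi(t)=\sum_em_eP(|\theta_e+G_e|>t).$$

**Lemma 3.** *$\sup_t|\Phi_1(t)-\phi(t)|+\sup_t|\Phi_2(t)-\phi(t)|+Z^*=O_P(\delta^cN)$.*

*Proof.* Fix $t$. Stein's identity gives $\sum_eE[G_e\{s_t(\theta_e+G_e)-s_t(\theta_e)\}]=\phi(t)$. So $E[|\Phi_2(t)-\phi(t)|;\mathcal E]\le C\delta^cN$ by Lemma 2.

In $\Phi_1$, replace $\hat m_e$ by $m_e$ using Lemma 1(a). Then bracket each indicator between two $h^{-1}$-Lipschitz functions that agree with it unless $\big||y_e|-t\big|\le h$. Since $m_eP(\big||\theta_e+G_e|-t\big|\le h)\le Ch$, Lemma 2 bounds the error by $C(h+\delta^c/h)N$. With $h=\delta^{c/2}$ we obtain the same bound for $\Phi_1$, with a smaller $c$.

The summands of $\Phi_2(t)$ equal $Z_e^2\int_0^1I(|\theta_e+uZ_e|>t)\,du$. Thus $\Phi_1$, $\Phi_2$ and $\phi$ are nonincreasing, and $\phi$ is continuous with values in $[0,KN]$. Choose $O(1/h)$ points, including $0$ and $\infty$, between which $\phi$ falls by at most $hN$. By monotonicity, the expected suprema on $\mathcal E$ are at most $C(h+\delta^c/h)N$. Take $h=\delta^{c/2}$ again.

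The same argument applies to the two monotone sequences $k\mapsto\sum_{e\le k}(\varsigma_eZ_e)_\pm$. Both are approximated by $\sum_{e\le k}E(G_e)_+$, whose increments are at most $C\le C\delta N$. Subtracting them bounds $Z^*$. ∎

**Lemma 4.** *There are random variables $C_*$ and $\epsilon_n=o_P(1)$, not depending on $\mu$, such that with probability tending to one*
$$|\widehat C(\mu)-C_*-L(\mu)-\Pi(\mu)|\le\epsilon_n\{L(\mu)+\Pi(\mu)\}\quad\text{for all }\mu .$$

*Proof.* Let $\mathcal S=\{e:|\theta_e|>\sqrt{t_0}\}$, a nonrandom initial segment of the indices, and let $C_*=\|Z\|^2+2\sum_{e\notin\mathcal S}Z_e\theta_e$. Expanding the square in (2) gives
$$\widehat C(\mu)-C_*-L(\mu)-\Pi(\mu)=2(\Delta_1-\Delta_2+\Delta_3),$$
where
$$\Delta_1=\int(\Phi_1-\Phi_2)\,d\mu,\qquad\Delta_2=\sum_{e\notin\mathcal S}Z_ef_\mu(\theta_e),\qquad\Delta_3=\sum_{e\in\mathcal S}Z_eb_\mu(\theta_e).$$
All $O_P$ and $o_P$ factors below are free of $\mu$. Put
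$$a=\mu[0,t_0],\qquad B_{\mathcal S}=\Big\{\sum_{e\in\mathcal S}b_\mu(\theta_e)^2\Big\}^{1/2},\qquad\Xi=\sum_{e\in\mathcal S}(1+Z_e^2)=O_P(|\mathcal S|).$$
Since $f_\mu$ is 1-Lipschitz,
$$B_{\mathcal S}\le L(\mu)^{1/2}+\Xi^{1/2}. \tag{10}$$
Since $\Pi(\mu)\ge a\Pi(t_0)$, (4) and Lemma 1(b) give
$$a\,t_0\,\delta^{c'}N\le o_P(1)\,\Pi(\mu)\quad\text{for every fixed }c'>0. \tag{11}$$

For a nonnegative nonincreasing sequence $u_e$ on an interval of indices, summation by parts gives $|\sum\varsigma_eZ_eu_e|\le2Z^*\max u_e$. Outside $\mathcal S$ we have $|f_\mu(\theta_e)|\le a\sqrt{t_0}$. Hence $|\Delta_2|\le2a\sqrt{t_0}Z^*\le o_P(1)\Pi(\mu)$. For the other two terms we distinguish two cases.

*Case 1: $a\ge1/2$.* Lemma 3 and (11) give $|\Delta_1|\le o_P(1)\Pi(\mu)$. Split $\Delta_3$ at $k=\lceil\delta^cN\rceil$, where $c\le1$ is an exponent for which Lemma 3 holds. Use the Cauchy–Schwarz inequality for $e\le k$. For $e\in\mathcal S$ with $e>k$, use summation by parts and $|b_\mu(\theta_e)|\le B_{\mathcal S}/\sqrt k$. With (10), this gives
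$$|\Delta_3|\le\Big\{\Big(\sum_{e\le k}Z_e^2\Big)^{1/2}+\frac{2Z^*}{\sqrt k}\Big\}B_{\mathcal S}\le O_P(\delta^{c/2})\sqrt N B_{\mathcal S}\le O_P(\delta^{c/2})\{L(\mu)+N\}.$$
By (11), this is at most $o_P(1)\{L(\mu)+\Pi(\mu)\}$.

*Case 2: $a<1/2$.* Now $|b_\mu(\theta_e)|\ge\sqrt{t_0}/2$ on $\mathcal S$, so $\Xi\le O_P(1/t_0)B_{\mathcal S}^2$. By (10), with probability tending to one, $B_{\mathcal S}^2\le4L(\mu)$ and $\Xi\le o_P(1)L(\mu)$. Therefore $|\Delta_3|\le\Xi^{1/2}B_{\mathcal S}\le o_P(1)L(\mu)$.

The range $t\le t_0$ contributes at most $a\,O_P(\delta^cN)\le o_P(1)\Pi(\mu)$ to $|\Delta_1|$. For $t>t_0$ we have $s_t(\theta_e)=0$ outside $\mathcal S$. So on $\mathcal E$,
$$|\Phi_1(t)-\Phi_2(t)|\le C\,\Xi+C\,\Theta(t),\qquad\Theta(t)=\sum_{e\notin\mathcal S}(1+Z_e^2)I(|y_e|>t).$$
Let $k=\lceil t\rceil$. If $e\notin\mathcal S$ and $|y_e|>t$, then $|Z_e|>k-2\sqrt k$. Also $H_{\eta/2}(t)\ge H_{\eta/2}(k)$. Since $\eta\sqrt{t_0}\to\infty$, Lemma 1(c) applies with $\gamma=\eta/2$, and
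$$E\Big[\sup_{t_0<t<\infty}\frac{\Theta(t)}{H_{\eta/2}(t)};\mathcal E\Big]\le\sum_{k\ge t_0}\exp(-k)=o(\eta).$$
Together with $\Theta(\infty)=0$ and Lemma 1(b), this gives $\int_{(t_0,\infty]}\Theta\,d\mu\le o_P(1)\Pi(\mu)$. ∎

The next lemma shows that mass on low thresholds costs the oracle at least a Gaussian tail.

**Lemma 5.** *For each $\varepsilon\in(0,1)$ there is $T$ such that, for large $n$, all $\mu$ and all $T\le t\le x_n$,*
$$E\|f_\mu(y^o)-\theta\|^2\ge\frac{\mu[0,t]^2}4\sum_{e\in\mathcal G}\exp\Big(-\frac{(1+\varepsilon)t^2}{2m_e}\Big).$$

*Proof.* We first show that, for $e\in\mathcal G$ and both signs,
$$P(\pm Z_e^o\ge t+1)\ge\exp\{-(1+\varepsilon)t^2/(2m_e)\}. \tag{12}$$
We use a change of measure and the standard entropy inequality
$$P(\mathcal A)\ge\exp\big[-\{\mathrm{KL}(Q\|P)+\log2\}/Q(\mathcal A)\big]. \tag{13}$$

Fix $\iota\in(0,1/3)$. Let $W=Y_iY_j$, and let $g$ be $W$ clipped to $[-u,u]$ and then centered. Then $Eg^2\le m_e$. For a large fixed $u$ we also have $EgW\ge m_e-Ku^{2-q}-|r_e|\ge(1-\iota)m_e$.

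Put $h=(1+3\iota)t/(m_e\sqrt n)$, which tends to zero uniformly. Under $Q$, let the observations be i.i.d. with density $1+hg$ relative to their original law. Then
$$\mathrm{KL}(Q\|P)=nE(1+hg)\log(1+hg)\le(1+o(1))(1+3\iota)^2t^2/(2m_e).$$
Also $E_QW\ge r_e+(1+\iota)t/\sqrt n$, while $E_QY_i^2$ and $E_QY_j^2$ are $1+O(h)$. The density is at most 2, so $W$, $Y_i^2$ and $Y_j^2$ have bounded variances under $Q$. With $Q$-probability at least $1-C/t$, their sample means are all within $\sqrt{t/n}$ of their $Q$-means. In that event, the analogue of (6) gives
$$Z_e^o\ge(1-o(1))\{(1+\iota)t-\sqrt t\}-O(|r_e|t)\ge t+1$$
when $T$ is large. Choosing first $\iota$ small and then $T$ large, (13) gives (12) for the plus sign. The density $1-hg$ gives the minus sign.

Suppose $\theta_e\ge0$; the other case is symmetric. We have $f_\mu(\theta_e+t+1)-f_\mu(\theta_e+t)\ge\mu[0,t]$. By monotonicity, $|f_\mu(y_e^o)-\theta_e|\ge\mu[0,t]/2$ holds either throughout $\{Z_e^o\ge t+1\}$ or throughout $\{Z_e^o\le t\}$. The second event has probability at least $1-C/t^2$, which exceeds the bound in (12) for large $T$. Summing over $\mathcal G$ proves the lemma. ∎

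**Lemma 6.** *For each $\varepsilon_0>0$ there are nonrandom measures $\mu'$ on the grid such that*
$$P\{L(\mu')+\Pi(\mu')\le(1+\varepsilon_0)V\}\to1 .$$

*Proof.* By passing to subsequences, it suffices to treat the cases $\liminf V/N>0$ and $V/N\to0$. Write $f=f_{\mu^o}$, $b=b_{\mu^o}$, $B=\|b(\theta)\|^2$ and $F(t)=\mu^o[0,t]$.

*Case 1: $\liminf V/N>0$.* We have $V\le E\|Z^o\|^2\le CN$, and so $\sqrt B\le\sqrt V+C\sqrt N\le C\sqrt N$. Apply Lemma 2 to $g_e(z)=\{f(\theta_e+z)-\theta_e\}^2$, with $\alpha_e=1+2|b(\theta_e)|$. It gives $L(\mu^o)=V+O_P(\delta^cN)$. Obtain $\mu'$ by rounding thresholds up to the grid. This changes each $f(y_e)$ by at most $n^{-1/2}$, and $\Pi(\mu')\le\hat\eta N=o_P(V)$.

*Case 2: $V/N\to0$.* We compare $V$ with a bias term and a Gaussian tail term. For a single threshold and Gaussian means, this type of comparison appears in [6, 10].

*Step 1: the bias.* For each fixed $w$, Lemma 5 at $t=\max(w,T)$ gives
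$$F(w)^2N\le C_wV,\qquad\text{hence }F(w)\to0. \tag{14}$$
Fix a large $w$. If $|\theta_e|>w$, then $|b(\theta_e)|\ge w/2$. Restricting to the event $|Z_e^o|\le\sqrt w$, which has probability at least $1-C/w$, we obtain
$$E\{f(y_e^o)-\theta_e\}^2\ge(1-C/\sqrt w)\,b(\theta_e)^2 .$$

If $|\theta_e|\le w$, put $a=F(3w)$ and $\chi(z)=\min\{1,(w+1-|z|)_+\}$. On $[-3w,3w]$ the function $f$ is $a$-Lipschitz, so $z\mapsto f(\theta_e+z)\chi(z)$ is $4wa$-Lipschitz. By symmetry, $Ef(G_e)\chi(G_e)=0$. Hence (8) gives, uniformly in such $e$,
$$|Ef(y_e^o)\chi(Z_e^o)|\le a|\theta_e|+o(1)\,a.$$
It follows that
$$E\{f(y_e^o)-\theta_e\}^2\ge\theta_e^2E\chi(Z_e^o)-2\theta_eEf(y_e^o)\chi(Z_e^o)\ge\{1-C/w^2-o(1)\}\theta_e^2-o(1)\,a^2 .$$

Sum over $e$, using $b(\theta_e)^2\le\theta_e^2$ and $a^2N\le C_{3w}V$. This gives $(1+o(1))V\ge\{1-C/\sqrt w-o(1)\}B$. Since $w$ is arbitrary,
$$B\le(1+o(1))V,\qquad\text{and hence}\qquad\#\{e:|\theta_e|>w\}\le2V/w^2\ \text{ for each fixed }w\ge1. \tag{15}$$

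If all $|\theta_e|\le1$, take $\mu'$ to be the point mass at $\infty$. Then $\Pi(\mu')=0$ and $L(\mu')=\|\theta\|^2\le B/\{1-F(1)\}^2\le(1+o(1))V$. This includes the case $V=0$. Otherwise (15) gives $V\ge1/2$, which we now assume.

*Step 2: raising the thresholds.* Fix $\varepsilon\in(0,1/2)$. Let $t_1=\inf\{t\in[0,\infty]:F(t)\ge\varepsilon\}$ and $t_2=(1+\varepsilon)t_1$. By (14), $t_1\to\infty$. Let $\mu'$ be the image of $\mu^o$ under the map that rounds $(1+\varepsilon)\max(t,t_1)$ up to the grid. It is supported on $[t_2,\infty]$.

Since $\mu^o[0,t_1)\le\varepsilon$, we have $|b(\theta_e)|\ge(1-\varepsilon)\min(|\theta_e|,t_1)$. Using also $|\theta_e|\le\sqrt n$, we get
$$|b_{\mu'}(\theta_e)|\le(1+2\varepsilon)\{|b(\theta_e)|+\varepsilon\min(|\theta_e|,t_1)\}\le\frac{1+2\varepsilon}{1-\varepsilon}|b(\theta_e)|. \tag{16}$$

*Step 3: the penalty.* We claim that
$$H_{\varepsilon/2}(t_2)\le CV/\varepsilon^2. \tag{17}$$
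If $t_1>x_n$, the left side is at most $N\exp(-cx_n^2)\le1\le2V$. If $t_1\le x_n$, split its terms into three groups.

- For $e\in\mathcal G$ we have $m_e+\varepsilon/2\le(1+\varepsilon)m_e$. By Lemma 5 at $t_1$, these terms sum to at most $4V/\varepsilon^2$.
- Each term with $m_e<1/2$ is smaller than every term from $\mathcal G$. These terms sum to at most $N/|\mathcal G|\le C$ times the previous bound.
- Each remaining pair has $|\theta_e|>\sqrt n\,\delta^{1/4}>1$. By (15), there are at most $2V$ such terms, each at most one.

This proves (17). On $\mathcal E$ it follows that $\Pi(\mu')\le2\eta H_{\varepsilon/2}(t_2)=o(V)$.

*Step 4: the noise.* For fixed $w\ge1$ and large $n$,
$$\|f_{\mu'}(y)-f_{\mu'}(\theta)\|^2\le\sum_{|\theta_e|>w}Z_e^2+\sum_{|\theta_e|\le w}Z_e^2I(|Z_e|>t_2-w).$$
By (15), Lemma 1(c) and (17), its expectation on $\mathcal E$ is at most $CV/w^2+C\exp(-t_2)V/\varepsilon^2$. Since $w$ is arbitrary, the left side is $o_P(V)$. With (15) and (16), we conclude that
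$$L(\mu')+\Pi(\mu')\le\Big\{\Big(\frac{1+2\varepsilon}{1-\varepsilon}\Big)^2+o_P(1)\Big\}V .$$
It remains to choose $\varepsilon$ small. ∎

**Proof of Theorem 1.** Take $\mu'$ from Lemma 6 with $\varepsilon_0=\varepsilon/2$. Since $\widehat C(\hat\mu)\le\widehat C(\mu')$, Lemma 4 gives, with probability tending to one,
$$L(\hat\mu)\le L(\hat\mu)+\Pi(\hat\mu)\le\frac{1+\epsilon_n}{1-\epsilon_n}\{L(\mu')+\Pi(\mu')\}\le(1+\varepsilon)V .$$
Multiplying by $2/n$ proves the theorem. ∎

**Proof of Theorem 2.** Put $t=\sqrt n\lambda$ and $\psi(x)=s_t(x)-\tau x$, a 1-Lipschitz function. Then $1-\rho^o=[A/D]_{[0,1]}$ and $1-\hat\rho=[\hat A/\hat D]_{[0,1]}$, where
$$A=E\langle s_t(y^o)-\theta,\psi(y^o)\rangle,\qquad D=E\|\psi(y^o)\|^2,\qquad\hat D=\|\psi(y)\|^2,$$
$$\hat A=\langle s_t(y)-\theta,\psi(y)\rangle-\langle Z,\psi(y)\rangle+\Phi_1(t)-\tau\sum_e\hat m_e .$$
Both weights lie in $[0,1]$, so in each part we may assume that the stated rate tends to zero.

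*Part 1.* The function $\psi$ has at most three linear pieces, each with slope at least $\varepsilon'\tau$ in absolute value. So $\{|\psi|\le\varepsilon'\tau/10\}$ is covered by three intervals of length $1/5$. For $e\in\mathcal G$, the density of $G_e$ is at most $\pi^{-1/2}$. By (8), $y_e^o$ falls in these intervals with probability at most $1/2$. Hence $D\ge c(\varepsilon'\tau)^2N$.

Apply Lemma 2 to the three functions
$$\psi(\theta_e+z)^2,\qquad\{s_t(\theta_e+z)-\theta_e\}\psi(\theta_e+z),\qquad z\psi(\theta_e+z).$$
Each admits $\alpha_e=C(1+t+|\psi(\theta_e)|)$, and $\|\psi(\theta)\|\le\sqrt D+C\sqrt N$. Stein's identity gives $\sum_eEG_e\psi(\theta_e+G_e)=\phi(t)-\tau\sum_em_e$. Using also Lemmas 1(a) and 3, we obtain
$$|\hat A-A|+|\hat D-D|=O_P(\delta^c)\{(1+t)N+\sqrt{ND}\}=O_P\{\delta^c(1+t)/\tau^2\}\,D .$$
If $|\hat D-D|\le D/2$, the two projected ratios differ by at most $C(|\hat A-A|+|\hat D-D|)/D$. This proves Part 1.

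*Part 2.* Let $k=|\mathcal T|/2$ and $\omega=\lambda/\bar r=t\sqrt k/\|\theta\|\to0$. On the $k$ nonzero coordinates, use $|\psi(y_e)-(1-\tau)\theta_e|\le t+|Z_e|$ and its analogue for $y^o$. This shows that $\sqrt D\ge\varepsilon'\|\theta\|/2$, and that the same holds for $\sqrt{\hat D}$ with probability tending to one. The Cauchy–Schwarz inequality and the assumed risk bound then give $|A|/D=O(\omega)$.

By (7), for large $C_1$, all coordinates with $\theta_e=0$ satisfy $|y_e|\le t$ with probability tending to one. They then contribute $\tau\sum_{\theta_e=0}(Z_e^2-\hat m_e)=O_P(\tau\delta^cN)$ to $\hat A$, by Lemmas 1(a) and 2. On $\mathcal E$, the other coordinates contribute at most $t(k\hat D)^{1/2}+Ck$ in absolute value. Since $\tau N=O(\|\theta\|^2)$, we get $|\hat A|/\hat D=O_P(\delta^c+\omega)$. ∎

**Proof of Theorem 3.** Losses are again expressed on the scale of $\theta$.

*Part 1.* Put $A=9\sqrt\kappa$. Divide the coordinates into $d$ groups whose sizes differ by at most one, where $d>\max(2,1/a)$ is fixed below. All coordinates in a group equal one standard normal variable. These $d$ variables are independent under $P_0$, and jointly normal with common correlation $A/\sqrt n$ under $P_1$. In both cases $\|R\|_2\le\lceil p/d\rceil(1+dA/\sqrt n)\le ap$.

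At most $N/d$ pairs lie within groups, their proportion tends to $1/d$, and they have $Z_e^o=0$. The $d(d-1)/2$ distinct errors between groups converge jointly to independent standard normal variables, with convergence of second moments, by the bound on $Z^o$ in Lemma 1(a). Hence $V\le E\|Z^o\|^2\le N$ under both laws. Also, the event
$$\Omega=\{|y_e^o-A|\le1\text{ for all pairs }e\text{ between groups}\}$$
has $P_1$-probability bounded away from zero.

Under $P_1$, we have $\|b_{\mu^o}(\theta)\|\le\sqrt V+(E\|Z^o\|^2)^{1/2}\le2\sqrt N$. So the oracle loss on $\Omega$ is at most $9N$.

Under $P_0$, with $G\sim N(0,1)$ and any fixed $t$,
$$\tfrac12f_{\mu^o}(A+1)^2\{P(G>A+1)-o(1)\}\le V/N\le t^2/d+Es_t(G)^2+o(1).$$
Choose $t$ and then $d$ so large that $f_{\mu^o}(A+1)\le1$. The loss within groups is nonrandom and at most $V$. So the oracle loss on $\Omega$ is at most $2N$.

The two values of $\theta$ are at distance at least $A\sqrt{N/2}>6\sqrt{\kappa N}$. At every point of $\Omega$, the loss of $\check R$ therefore exceeds $9\kappa N$ under one of the two laws. Thus $\Omega\subset\mathcal F_0\cup\mathcal F_1$, where $\mathcal F_i$ is the event in the theorem for $P_i$. One of these two events has $P_1$-probability at least $P_1(\Omega)/2$. If it is $\mathcal F_1$, we are done. If it is $\mathcal F_0$, apply (13), noting that the Kullback–Leibler divergence between the two laws of the sample is bounded in $n$.

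*Part 2.* Under $P_0$ the coordinates are independent random signs, and $\mathcal R^o=0$. Under $P_1$ each observation is independently replaced, with probability $1/n$, by $\pm n^{1/4}(1,\dots,1)^\top$ with a random sign. Then $EY_j^4\le2$, $\|R\|_2\le1+p/\sqrt n$ and $\theta_e\to1$.

Under $P_1$, $y_e^o$ converges in law to the sum of independent Poisson(1) and $N(0,1)$ variables. Its fourth moment is bounded, because $s_{jj}\ge1$. The rule $f(x)=x/3$ therefore gives $V\le(2/3+o(1))N$. The identity matrix has loss $(1+o(1))N>4V/3$.

If $P_0(\check R\ne I)\ge1/4$, the claim holds for $P_0$. Otherwise $P_1(\check R=I)\ge\frac34(1-1/n)^n>\frac14$ for large $n$, and it holds for $P_1$. ∎
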